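# The Gaussian Discriminant and the Minimax Error for Log-Concave Classes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider two equally likely classes with known means and nonsingular covariances, whose densities are unknown but log-concave. The exponent of the minimax probability of error is found within universal factors, in every dimension. The Gaussian discriminant can fall short of this exponent by a square root, and up to constants by no more. When the variance ratios approach 1 sufficiently fast and the divergence grows, the exponent is found with its exact constants.

## I. INTRODUCTION

Suppose that two equally likely classes in $\mathbb R^n$ are known only through their means $M_1,M_2$ and nonsingular covariances $\Sigma_1,\Sigma_2$. After an affine change of variable, $M_1=0$, $M_2=d$, $\Sigma_1=I$ and $\Sigma_2=\Lambda=\operatorname{diag}(\lambda_k)$. The usual rule chooses class 2 when the Gaussian discriminant

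$$(1)\quad h(x)=\tfrac12\sum_k\left[x_k^2-(x_k-d_k)^2/\lambda_k-\ln\lambda_k\right]$$

is positive. Jones [1] asked how this rule performs when the classes are not Gaussian. He bounded the means of $h$ for arbitrary distributions, but proved an error formula only for Gaussian classes with all $\lambda_k\to1$. We treat the error probability for arbitrary log-concave classes, with no independence assumption. We also ask how well any rule built from the two moments can do.

Let $\mathcal L_i$ be the set of log-concave distributions with mean $M_i$ and covariance $\Sigma_i$. If a rule chooses class 2 with probability $\phi(x)$, its worst-case error is

$$P(\phi)=\tfrac12\sup_{\mu\in\mathcal L_1}\int\phi\,d\mu+\tfrac12\sup_{\mu\in\mathcal L_2}\int(1-\phi)\,d\mu .$$

Write $P^*=\inf_\phi P(\phi)$, and $P_h$ for the worst-case error of (1). Put

$$r_k=\max(\lambda_k,1/\lambda_k)-1,\qquad \varepsilon=\min(1,\max_k r_k),\qquad D^2=\sum_k\frac{2d_k^2}{1+\lambda_k},$$

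$$J_0=\frac12\sum_k\frac{r_k^2}{1+r_k},\qquad B=\frac{D^2}8+\frac12\sum_k\ln\frac{1+r_k/2}{\sqrt{1+r_k}} .$$

Thus $J_0$ is the covariance part of the Gaussian divergence, and $B$ is the Gaussian Bhattacharyya distance. None of these quantities changes when the classes are exchanged. Let $K\ge1$ be the unique solution of

$$(2)\quad K=1+\sum_k\ln\bigl(1+r_k\min(r_k,1/K)\bigr).$$

Below, $c$ and $C$ are positive constants, universal unless we say otherwise, and $\asymp$ means equality within universal factors.

Our main result is that, for all $n$, $d$ and $\Lambda$,

$$(3)\quad \ln(1/P^*)\asymp D+K .$$

This order is attained by a linear rule or by a quadratic rule whose weights are clipped at $1/K$. For the Gaussian discriminant we show, when $B>0$, that

$$(4)\quad P_h\le Ce^{-cL},\qquad L=\min\bigl(B,\;B/D,\;\sqrt{B/\varepsilon}\bigr),$$

with a matching lower bound when all $\lambda_k\in[\frac12,2]$. (We read $B/0$ as $\infty$.) Finally, if $\varepsilon(1+J_0)\to0$ and $D+J_0\to\infty$, then

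$$(5)\quad \ln(1/P^*)\sim \frac D2+\frac{J_0}{32}.$$

This is the log-concave counterpart, at the level of exponents, of the formula in [1], whose exponent is $D^2/8+J_0/8$.

Without log-concavity, the moment problem was solved by Chernoff and by Isii and Taga [2]. There the error decays only like $D^{-2}$, and it equals $\frac12$ when the means agree, however different the covariances. Clipping as a means of robustness goes back to Huber [3], who clipped the likelihood ratio itself. Boedihardjo and Xie [4] study the separation of log-concave measures using a bound for quadratic forms that contains a factor $\sqrt{\ln n}$.

Our starting point is the sharp variance bound of Letwin [5]; see also Chen and Klartag [6]. We note that (3) and (5) do not follow directly from that bound, or from the dimension-free Poincaré inequality [7]. The latter gives exponential tails, and so an exponent of order $\sqrt{J_0}$ where (5) has $J_0$. We therefore begin with tail inequalities for quadratic forms.

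## II. QUADRATIC FORMS FOR ARBITRARY LOG-CONCAVE DISTRIBUTIONS

In this section $Y$ is log-concave and isotropic (mean $0$, covariance $I$), $A$ is symmetric, and $Q=Y^TAY-\operatorname{tr}A$. The operator and Hilbert–Schmidt norms are $\|A\|$ and $\|A\|_2$. Call a log-concave law *regular* if its density $e^{-V}$ is smooth and positive on a closed ellipsoid and zero outside. We use the following known results.

**(a)** A centered log-concave variable $\xi$ of variance at most 1 satisfies $\Pr(|\xi|\ge t)\le e^{1-t}$ [8, Lemma 5.7]. A polynomial $f$ of degree at most 2 satisfies $\|f(Y)\|_{L^q}\le C_q\|f(Y)\|_{L^2}$ [9].

**(b)** $\operatorname{Var}Q\le8\|A\|_2^2$. Consequently $\sum_{j,k}(EY_iY_jY_k)^2\le8$ for each $i$ [5, Theorem 1.2 and the proof of Theorem 1.1].

**(c)** Let $X$ be regular and centered, with covariance $\Gamma$. The moment map supplies a bounded positive semidefinite matrix $\tau=\tau(X)$ with

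$$E\,X\cdot f(X)=E\operatorname{tr}(\tau f'(X))$$

for smooth vector fields $f$ [10, 11]. In particular $E\tau=\Gamma$. For symmetric $W$,

$$E\operatorname{tr}(W\tau W\tau)\le2\operatorname{tr}(W\Gamma W\Gamma).$$

This is [5, Theorem 2.5] after a linear change of variable. If $V''\ge\kappa I$ with $\kappa>0$, then $\tau\le I/\kappa$ [10, Corollary 2.4].

**(d)** Let $X\sim\mu$ be regular, with $V''\ge\kappa I$ and $\kappa\ge0$. Let $\nu$ have a smooth positive density on the same ellipsoid. The Brenier map $T$ from $\mu$ to $\nu$ is smooth up to the boundary [12], $T'$ is symmetric and positive definite, and the relative entropy satisfies

$$(6)\quad \mathrm{KL}(\nu\|\mu)\ge E\left[\operatorname{tr}(T'-I)-\ln\det T'\right]+\tfrac\kappa2E|T-X|^2 .$$

This is Cordero-Erausquin's argument [13]. The left side equals $E[V(T)-V(X)-\ln\det T']$. One uses the convexity of $V$ and integrates $\nabla V\cdot(T-X)$ by parts. The boundary term has the right sign because $T$ maps into the ellipsoid.

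Any isotropic log-concave law is a weak limit of regular ones: convolve with a small Gaussian, restrict to a large ball, and standardize. In Lemmas 1 and 3 we may therefore take $A$ invertible, by passing to a marginal, and then $Y$ regular.

The first lemma controls lower tails. Related small-ball estimates are obtained by Gaussian tilts in [14].

**Lemma 1:** If $A\ge0$ and $z\in\mathbb R^n$, then
$$E\exp\left[-(Y-z)^TA(Y-z)\right]\le\det(I+8A)^{-1/8}.$$

**Proof:** Take $A=\operatorname{diag}(\alpha_k)$ and define $\beta_k>0$ by $\beta_k(1+2\beta_k)=2\alpha_k$. Let $X_k=\sqrt{\beta_k}\,Y_k$, with law $\mu$ and covariance $\Gamma=\operatorname{diag}(\beta_k)$. The quadratic form becomes $F(X)=\sum(\alpha_k/\beta_k)(X_k-z'_k)^2$ for some $z'$. Let $T$ carry $\mu$ to $\nu\propto e^{-F}\mu$.

The inequality $(\alpha/\beta)w^2\ge xw-\beta x^2/(4\alpha)$ and (c) give

$$EF(T)\ge E\operatorname{tr}(\tau T')-\sum_k\frac{\beta_k^2}{4\alpha_k}.$$

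Adding (6) and minimizing pointwise over $T'>0$,

$$-\ln Ee^{-F}=EF(T)+\mathrm{KL}(\nu\|\mu)\ge E\ln\det(I+\tau)-\sum_k\frac{\beta_k^2}{4\alpha_k}.$$

For $0\le t\le1$ put $W=(I+2t\Gamma)^{-1}$. Since $(I+t\tau)^{-1}\ge2W-W(I+t\tau)W$, fact (c) gives

$$E\operatorname{tr}\left[\tau(I+t\tau)^{-1}\right]\ge2\operatorname{tr}W\Gamma-\operatorname{tr}W^2\Gamma-2t\operatorname{tr}W^2\Gamma^2=\operatorname{tr}W\Gamma .$$

Integration in $t$ yields $E\ln\det(I+\tau)\ge\frac12\sum\ln(1+2\beta_k)$.

Finally, $\frac12\ln(1+2\beta)-\beta^2/(4\alpha)$ tends to 0 with $\alpha$. Its derivative in $\alpha$, along $\beta(1+2\beta)=2\alpha$, is $(1+2\beta)^{-2}\ge(1+8\alpha)^{-1}$. It is therefore at least $\frac18\ln(1+8\alpha)$. ∎

**Lemma 2:** Let $X$ be regular and centered, with covariance $\Gamma$ and $V''\ge\kappa I$, where $\kappa>2$. If $S$ is symmetric and $\|S\|\le1$, then
$$\ln E\exp\left[X^TSX-\operatorname{tr}S\Gamma\right]\le\frac{4\operatorname{tr}\Gamma^2}{1-2/\kappa}.$$

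**Proof:** Let $F(x)=x^TSx$, let $\mu$ be the law of $X$, and let $T$ carry $\mu$ to $\nu\propto e^F\mu$. The left side equals $EF(T)-EF(X)-\mathrm{KL}(\nu\|\mu)$. With $N=\tau S+S\tau$, fact (c) gives

$$EF(T)-EF(X)\le E\operatorname{tr}\left[N(T'-I)\right]+E|T-X|^2 .$$

Subtract (6), which absorbs the last term, and maximize pointwise over $T'$. Since $\|N\|\le2/\kappa$, the result is at most

$$E\left[-\operatorname{tr}N-\ln\det(I-N)\right]\le\frac{E\|N\|_2^2}{2(1-2/\kappa)} .$$

By (c), $E\|N\|_2^2\le4E\operatorname{tr}\tau^2\le8\operatorname{tr}\Gamma^2$. ∎

**Lemma 3:** For each $\gamma\in(0,1)$ there is $\eta>0$ such that, whenever

$$(7)\quad p\ge1,\qquad\|A\|_2^2\le p,\qquad\|A\|\le\eta/p,$$

we have, for all $u$,
$$\Pr(Q\ge u)\le7e^{-p}+\exp\left(4\|A\|_2^2+\gamma p-u\right).$$

**Proof:** It suffices to take $\gamma<\frac12$ and obtain $26\gamma p$ in place of $\gamma p$. Set

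$$\kappa=2/\gamma,\qquad\omega=\gamma^2/(128\kappa^2),\qquad\eta=e^{-4}\omega^3 .$$

As in [5], put $X=|A|^{1/2}Y$, $S=\operatorname{sgn}A$ and $F(x)=x^TSx$. Then $Q=F(X)-EF(X)$.

We use Eldan's stochastic localization [15] in the form of Lee and Vempala [16]. We control it by traces of powers, as in [16, 17]. Let $\mu_s$ be the conditional law of $X$ given $(tX+W_t)_{t\le s}$, where $W$ is an independent Brownian motion. It is regular, with $V''\ge sI$. Write $E_s$, $m_s$, $\Gamma_s$ for its expectation, mean and covariance, and put $y=X-m_s$. For a Brownian motion $Z$ the standard equations are

$$dE_sf=\operatorname{Cov}_s(f,X)\cdot dZ,\qquad dm=\Gamma\,dZ,\qquad d\Gamma=\sum_kE_s[y_k\,yy^T]\,dZ_k-\Gamma^2ds .$$

Here $m_0=0$ and $\Gamma_0=|A|$.

In an eigenbasis of $\Gamma$, with eigenvalues $\alpha_i$, write $E_sy_iy_jy_k=\sqrt{\alpha_i\alpha_j\alpha_k}\,t_{ijk}$. For an integer $q\ge2$, Itô's formula bounds the drift of $\operatorname{tr}\Gamma^q$ by

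$$(8)\quad\frac q2\sum_{l=0}^{q-2}\sum_{i,j,k}\alpha_i^{l+1}\alpha_j^{q-1-l}\alpha_k\,t_{ijk}^2\le4q^2\operatorname{tr}\Gamma^{q+1}.$$

The inequality uses the weighted arithmetic–geometric mean inequality, the symmetry of $t_{ijk}$, and (b).

Stop the process at time $\kappa$, or earlier if one of the barriers

$$\|\Gamma_s\|=\omega/p,\qquad\operatorname{tr}\Gamma_s^2=2p,\qquad|m_s|^2=3\kappa p$$

is reached. Take $q=\lceil p\rceil+2\le4p$. By (8), the stopped process $e^{-4q^2\omega s/p}\operatorname{tr}\Gamma_s^q$ is a supermartingale. Its initial value is at most $p(\eta/p)^{q-2}$. The probability of stopping at the first barrier is therefore at most

$$e^{64\kappa\omega p}\,p^3\,\omega^{-2}(\eta/\omega)^{q-2}\le e^{p}e^{2p}e^{-4p}=e^{-p}.$$

Next, use (b) and $|\operatorname{Cov}_s(f,X)|^2\le\|\Gamma\|\operatorname{Var}_sf$. The quadratic variation rates of $\operatorname{tr}\Gamma^2$, $|m|^2$ and $E_sF$ are then at most

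$$32\|\Gamma\|\operatorname{tr}\Gamma^4,\qquad4\|\Gamma\|^2|m|^2,\qquad\|\Gamma\|\left(16\operatorname{tr}\Gamma^2+8\|\Gamma\||m|^2\right),$$

respectively. Before stopping, each is at most $64\kappa\omega$, so each total variation of this kind is at most $\gamma^2/2$. By the exponential martingale inequality, each martingale part rises by $\gamma p$ with probability at most $e^{-p}$. The accumulated drifts are at most $32\kappa\omega\le\gamma p$, $2\kappa p$ and $0$.

Thus, outside an event of probability $4e^{-p}$, no barrier is reached, and at time $\kappa$

$$\|\Gamma\|\le\omega/p,\quad\operatorname{tr}\Gamma^2\le\|A\|_2^2+2\gamma p,\quad|m|^2\le3\kappa p,\quad E_\kappa F\le EF+\gamma p .$$

Condition on such a path and write

$$F(X)=E_\kappa F+2m^TSy+\left(y^TSy-\operatorname{tr}S\Gamma\right).$$

The linear term has variance at most $12\kappa\omega\le\gamma^2$. By (a), it exceeds $\gamma p$ with probability at most $e^{1-p}$. By Lemma 2, the logarithm of the exponential moment of the last term is at most

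$$\frac{4(\|A\|_2^2+2\gamma p)}{1-\gamma}\le4\|A\|_2^2+24\gamma p .$$

Markov's inequality completes the proof. ∎

For arbitrary $A\neq0$, apply Lemma 3 with $\gamma=\frac12$ and $u=6p$ to $A/t$, where $t=\|A\|_2/\sqrt p+p\|A\|/\eta$. We obtain an inequality of Hanson–Wright type,

$$(9)\quad\Pr\left(Q>C\left(\sqrt p\,\|A\|_2+p^2\|A\|\right)\right)\le8e^{-p}.$$

It is trivial for $p<1$ or $A=0$, and so holds for all $p>0$ and all $A$. For (5) we must also add a linear term without losing the constant 4.

**Lemma 4:** For each $\gamma\in(0,1)$ there are $\eta,C_\gamma>0$ such that (7) and $|b|\le1-\gamma$ imply
$$\Pr(b\cdot Y+Q\ge u)\le8e^{-p}+C_\gamma\exp\left(4\|A\|_2^2+\gamma p-u\right).$$

**Proof:** Constants here may depend on $\gamma$, and it suffices to obtain $5\gamma p$ in place of $\gamma p$. Let $\Pr'$ be the log-concave law obtained by tilting with $e^{b\cdot Y}$.

By (a) and Jensen's inequality, $1\le Ee^{b\cdot Y}\le C$ and $Ee^{(1+\gamma)b\cdot Y}\le C$. Hölder's inequality and (a) then give $|E'f|\le C\|f(Y)\|_{L^2}$ for polynomials of degree at most 2. By (b), the mean $m'$ and covariance $\Gamma'$ under $\Pr'$ satisfy

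$$|m'|\le C,\qquad\|\Gamma'-I\|_2\le C,\qquad E'Q\le C\sqrt p\le\gamma p+C .$$

Under $\Pr'$ we have $Q=E'Q+\ell+Q'$. Here $\ell$ is centered and linear, with standard deviation at most $C\eta$. The term $Q'$ is the centered form of an isotropic log-concave vector with matrix $A'=\Gamma'^{1/2}A\Gamma'^{1/2}$, and

$$\|A'\|\le C\eta/p,\qquad\|A'\|_2\le\|A\Gamma'\|_2\le\|A\|_2+C\eta/p .$$

For small $\eta$, Lemma 3 applies to $A'$ with $2p$ in place of $p$, and $\Pr'(\ell\ge\gamma p)\le e^{1-p}$. Hence

$${\Pr}'(Q\ge t)\le10e^{-p}+e^{k-t},\qquad k=4\|A\|_2^2+4\gamma p+C .$$

Integration gives $E'e^{\min(Q,k+p)}\le(11+p)e^k$. Lemma 3 also gives $\Pr(Q\ge k+p)\le8e^{-p}$. Therefore

$$\Pr(b\cdot Y+Q\ge u)\le8e^{-p}+e^{-u}Ee^{b\cdot Y+\min(Q,k+p)}\le8e^{-p}+C(11+p)e^{k-u}.$$

Since $11+p\le Ce^{\gamma p}$, the lemma follows. ∎

## III. THE GAUSSIAN DISCRIMINANT FOR LOG-CONCAVE CLASS DISTRIBUTIONS

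Two facts will supply lower bounds. The first is that the Bayes error of two classes at Bhattacharyya distance $B$ is at least $\frac14e^{-2B}$ [18].

The second concerns a rule whose error is at most $\alpha_i$ throughout $\mathcal L_i$. For every $z$, its class $i$ error under $N(M_i+z,\Sigma_i)$ is at most

$$(10)\quad2\alpha_i\exp\left(\sqrt2\,|\Sigma_i^{-1/2}z|\right).$$

To see this, standardize the class. Take the isotropic law that is Laplace in the direction of $z$ and independent Gaussian in the other directions. Then compare densities, using

$$(2\pi)^{-1/2}e^{-(x-t)^2/2}\le2e^{\sqrt2|t|}\cdot2^{-1/2}e^{-\sqrt2|x|}.$$

**Theorem 1:** Let $B>0$, and let $L$ be as in (4). Then $P_h\le Ce^{-cL}$. If all $\lambda_k\in[\frac12,2]$, then also $P_h\ge ce^{-CL}$.

**Proof:** For the upper bound it suffices, by symmetry, to treat class 1. Write $B=D^2/8+B_++B_-$, where $B_+$ and $B_-$ collect the terms with $\lambda_k>1$ and $\lambda_k<1$. Split $h=\ell+U_+-U_-$, with

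$$\ell=\sum_k\frac{x_kd_k-d_k^2/2}{\max(1,\lambda_k)},\qquad U_+=\frac12\sum_{\lambda_k>1}\left[(1-1/\lambda_k)x_k^2-\ln\lambda_k\right],$$

$$U_-=\frac12\sum_{\lambda_k<1}\left[r_k(x_k-d_k)^2-\ln(1+r_k)\right].$$

Under any law in $\mathcal L_1$ we have $E\ell\le-D^2/4$ and $\operatorname{Var}\ell\le D^2$. The inequality $\ln\frac{1+1/\lambda}2\le\frac{1/\lambda-1}2$ gives $EU_+\le-2B_+$. So $h\ge0$ forces one of

$$\ell-E\ell,\qquad U_+-EU_+,\qquad2B_--U_-$$

to be at least $2B/3$.

By (a), the first event has probability at most $e^{1-2B/(3D)}$. The matrix of $U_+$ has operator norm at most $\varepsilon$ and squared Hilbert–Schmidt norm at most $8B_+$. So (9) bounds the probability of the second by $8\exp[-c\min(B,\sqrt{B/\varepsilon})]$. Lemma 1 gives

$$Ee^{-U_-/8}\le\prod_{\lambda_k<1}(1+r_k/2)^{-1/8}(1+r_k)^{1/16}=e^{-B_-/4},$$

so the third has probability at most $e^{-B/12}$.

Now let all $\lambda_k\in[\frac12,2]$, so that $B\asymp D^2+\sum r_k^2$. Gaussian classes give $P_h\ge\frac14e^{-2B}$. This settles the cases $B<1$ and $L=B$, so assume $B\ge1$. Exchanging the classes if necessary, assume also $\max\lambda_k=1+\varepsilon$.

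Write $h(x)=h(0)+f(x)$, where

$$f(x)=b\cdot x+x^TAx,\qquad b=\Lambda^{-1}d,\qquad A=\tfrac12(I-\Lambda^{-1}).$$

Then $|b|\asymp D$, $\|A\|\le\varepsilon/2$, and the top eigenvalue of $A$ is at least $\varepsilon/4$. If $z$ maximizes $f$ on the ball of radius $t$, then

$$f(z)\ge\max\left(\frac{\varepsilon t^2}4,\;|b|t-\frac{\varepsilon t^2}2\right)\ge\frac{\varepsilon t^2}{16}+\frac{|b|t}4 .$$

Under $N(z,I)$, the mean of $h$ is at least $f(z)-CB$, and its variance is

$$2\|A\|_2^2+|b+2Az|^2\le CB+32f(z).$$

Take $t=C'\min(B/D,\sqrt{B/\varepsilon})$ with $C'$ large. Chebyshev's inequality gives $h>0$ with probability at least $\frac12$. By (10), $P_h\ge\frac18e^{-\sqrt2t}$. ∎

## IV. THE MINIMAX ERROR PROBABILITY

We now prove (3).

**Theorem 2:** For all $n$, $d$ and $\Lambda$,
$$\tfrac18e^{-D-4K}\le P^*\le Ce^{-c(D+K)} .$$
Since $P^*\le\frac12$ and $K\ge1$, it follows that $\ln(1/P^*)\asymp D+K$.

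**Proof:** Let $w=(\Sigma_1+\Sigma_2)^{-1}d$ and $s_i^2=w^T\Sigma_iw$. Then $s_1^2+s_2^2=w\cdot d=D^2/2$. Put

$$b_k=\min(r_k,1/K),\qquad g_k=\ln(1+r_kb_k).$$

By (2), $\sum g_k=K-1$. We shall use the inequality $\min(1,r_kb_k)\le2g_k$. The upper bound has two cases.

**CASE (1)** $K\le\max(D,2)$.

Since $s_1+s_2\le D$, there is a threshold for $w\cdot x$ at least $s_iD/2$ away from $w\cdot M_i$ for both $i$. By (a),

$$(11)\quad P^*\le e^{1-D/2},$$

which suffices here. (The bound (11) holds in every case, and is trivial when $D=0$.)

**CASE (2)** $K>\max(D,2)$.

Exchanging the classes if necessary, we may assume $\sum_{\lambda_k>1}g_k\ge K/4$. Choose class 2 when

$$(12)\quad H(x)=\sum_{\lambda_k>1}b_k(x_k^2-1)>\frac K{32}.$$

The weights satisfy $b_k\le1/K$ and $\sum b_k^2\le\sum\min(1,r_kb_k)\le2K$. Apply (9) with $p=cK$ and $c$ small. The class 1 error is then at most $8e^{-cK}$.

For class 2, Lemma 1 gives

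$$Ee^{-H/16}\le\prod_{\lambda_k>1}\left(\frac{e^{y_k}}{1+y_k+y_kr_k}\right)^{1/8},\qquad y_k=b_k/2 .$$

Since $y_k\le\min(\frac12,r_k/2)$ and $e^{y_k}\le1+y_k+y_k^2\le2$,

$$\frac{1+y_k+y_kr_k}{e^{y_k}}\ge1+\frac{y_k(r_k-y_k)}2\ge1+\frac{r_kb_k}8\ge e^{g_k/8}.$$

Hence $Ee^{-H/16}\le e^{-K/256}$, and the class 2 error is at most $e^{-K/512}$.

For the lower bound we use random shifts to make the classes resemble each other. Let $t_k=\min(r_k,K)$ if $r_k>1/K$, and $t_k=0$ otherwise. Then $t_k\le2Kg_k$, so

$$\max t_k\le K,\qquad\sum t_k\le2K^2 .$$

Let $G_1$ be a centered Gaussian vector with independent coordinates, of variance $t_k$ where $\lambda_k>1$ and $0$ elsewhere. Define $G_2$ likewise on the coordinates with $\lambda_k<1$. Gaussian concentration gives

$$Ee^{\sqrt2|G_i|}\le e^{\sqrt2E|G_i|+K}\le e^{3K}.$$

Take any rule, with worst-case class errors $\alpha_1,\alpha_2$. Average (10) over the shifts

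$$z_1=\Sigma_1w+\Sigma_1^{1/2}G_1,\qquad z_2=-\Sigma_2w+\Sigma_2^{1/2}G_2 .$$

The two resulting mixtures are Gaussian, with the common mean $M_1+\Sigma_1w=M_2-\Sigma_2w$. Since $\sqrt2s_i\le D$, the errors of the rule on them are at most $2\alpha_ie^{D+3K}$.

In coordinate $k$, the ratio of the larger variance to the smaller is now $1+r_k'=(1+r_k)/(1+t_k)$. Thus

- $r_k'=r_k$ if $r_k\le1/K$;
- $r_k'=0$ if $1/K<r_k\le K$;
- $r_k'\le r_k/K$ if $r_k>K$.

In each case the coordinate contributes

$$\frac14\ln\left(1+\frac{r_k'^2}{4(1+r_k')}\right)\le\frac{g_k}4$$

to the Bhattacharyya distance, which is therefore at most $K/4$. Hence $(\alpha_1+\alpha_2)e^{D+3K}\ge\frac14e^{-K/2}$, and the lower bound follows. ∎

For example, if all $\lambda_k=1+r$ with $r\ge0$, then

$$(13)\quad K\asymp\begin{cases}1+nr^2,&r\le n^{-1/3},\\ \sqrt{nr},&n^{-1/3}\le r\le n,\\ n\ln(1+r/n),&r\ge n.\end{cases}$$

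We can now compare $h$ with the best rule. We always have $D^2\le8B$ and $K\le1+CB$, so Theorem 1 gives

$$P_h\le C\exp\left(-c\sqrt{D+K}\right).$$

The square root cannot be removed. Take $d=0$, with $m^3$ ratios equal to $1+1/m$ and one ratio equal to 2. Then $K\asymp B\asymp m$, but $L\asymp\sqrt m$. If the single most informative coordinate is discarded, the worst-case exponent of $h$ rises from order $\sqrt m$ to order $m$.

## V. ASYMPTOTIC APPROXIMATION TO THE MINIMAX ERROR PROBABILITY

It remains to prove (5).

**Theorem 3:** Consider a sequence of problems, of arbitrary dimensions, with $\varepsilon(1+J_0)\to0$ and $R=D/2+J_0/32\to\infty$. Then
$$\frac{\ln(1/P^*)}R\to1 .$$

**Proof:** Choose new coordinates in which

$$M_1=-d/2,\qquad M_2=d/2,\qquad\Sigma_1=I-\Delta,\qquad\Sigma_2=I+\Delta .$$

Here $\Delta=\operatorname{diag}(a_k)$ with $a_k=(\lambda_k-1)/(\lambda_k+1)$. Then $|d|=D$, $\max|a_k|\le\varepsilon$, and $J_0=(2+o(1))|a|^2$. So $R\sim D/2+|a|^2/16$. Fix a small $\gamma>0$; constants may now depend on $\gamma$.

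We first bound $P^*$ from above. After passing to a subsequence, one of two cases holds.

**CASE (1)** $J_0/D\to0$. Here (11) suffices.

**CASE (2)** $D=O(J_0)$. Then $\varepsilon R\to0$. Let

$$h_0(x)=\sum_k\left[\frac{a_kx_k^2}{1-a_k^2}-\operatorname{artanh}a_k\right]$$

be the Gaussian discriminant of $N(0,\Sigma_1)$ and $N(0,\Sigma_2)$. Choose class 2 when

$$(14)\quad(1-2\gamma)\frac{d\cdot x}D+\frac{h_0(x)}8>0,$$

omitting the first term if $D=0$.

Under class 1, $x=-d/2+(I-\Delta)^{1/2}Y$ with $Y$ isotropic and log-concave. The left side of (14) becomes $b\cdot Y+Q-u$, where $Q$ has matrix $A=\frac18\Delta(I+\Delta)^{-1}$ and

$$|b|\le1-2\gamma+O(\varepsilon+\varepsilon D),\qquad u=(1-2\gamma)\frac D2+\frac{|a|^2}8+O(\varepsilon|a|^2+\varepsilon D^2).$$

Eventually $|b|\le1-\gamma$, and the last error term is $o(R)$. Also $4\|A\|_2^2\sim|a|^2/16$, and (7) eventually holds with $p=2R$. By Lemma 4, the class 1 error is at most

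$$8e^{-2R}+\exp\left[-(1-2\gamma)\frac D2-\frac{|a|^2}{16}+2\gamma R+o(R)\right].$$

Class 2 is symmetric. Letting $\gamma\to0$, we get $\liminf\ln(1/P^*)/R\ge1$.

For the converse we construct $\mu_1\in\mathcal L_1$ and $\mu_2\in\mathcal L_2$ with large overlap. The square of a centered unit exponential variable has variance 8. Multiply the exponential density by a very flat Gaussian, convolve with a very narrow one, and standardize. This gives a density $f=e^{-V}$ on $\mathbb R$ with mean 0, variance 1,

$$c\le V''\le C,\qquad v=\operatorname{Var}_f(x^2)\ge8-\gamma .$$

Let $\rho(x)=\prod f(x_k)$. Statements in probability below refer to $\rho$.

Fix the class $i$. For small $\theta$, the density $f_\theta\propto e^{\theta x^2}f$ is log-concave, with mean $O(\theta)$ and variance $1+v\theta+O(\theta^2)$. Choose $\theta_k=\pm a_k/v+O(a_k^2)$ so that $q=\prod f_{\theta_k}(x_k)$ has covariance exactly $\Sigma_i$. Its mean $m$ has norm $O(|a|)$. By Chebyshev's inequality,

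$$(15)\quad\ln\frac q\rho=\sum_k\left[\theta_k(x_k^2-1)-\frac{v\theta_k^2}2+O(|\theta_k|^3)\right]=-\frac{|a|^2}{2v}+o_P(R).$$

We next correct the mean. In the coordinates $y=\Sigma_i^{-1/2}(x-m)$, the law $q$ is isotropic. The required mean is $te$, where $|e|=1$ and $0\le t=D/2+o(R)$.

Let $\zeta$ be a centered asymmetric Laplace variable whose left tail has rate $1+\gamma$. Take the rate of its right tail so large that its variance $\sigma^2$ is below 1. Its density $g$ satisfies

$$g(s-t)\ge\exp\left[-(1+\gamma)t-C(1+|s|)\right].$$

Given $Y\sim q$ independent of $\zeta$, replace the component $Y_e=Y\cdot e$ by $t+\sqrt{1-\sigma^2}\,Y_e+\zeta$. The resulting law $\mu_i$ is log-concave, with mean $te$ and covariance $I$. In the original coordinates it therefore lies in $\mathcal L_i$. Its density is

$$\mu_i(y)=\int q(y+se)\,g\left(y_e-t-\sqrt{1-\sigma^2}\,(y_e+s)\right)ds .$$

The Hessian of $\ln q$ is bounded. Keeping only $|s|\le1$, we obtain

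$$(16)\quad\ln\frac{\mu_i}q\ge-(1+\gamma)t-C\left(1+|y_e|+|\partial_e\ln q|\right).$$

Here $y_e=O_P(1+|a|)$. Also $\partial_e\ln q=O_P(1)$. Indeed, it is a combination of the variables $V'(x_k)-2\theta_kx_k$ with a coefficient vector of bounded length, and these variables are independent and centered, with bounded variances.

By (15) and (16), on a set of $\rho$-measure tending to 1,

$$\min(\mu_1,\mu_2)\ge\rho\,\exp\left[-(1+\gamma)\frac D2-\frac{|a|^2}{2(8-\gamma)}-o(R)\right].$$

Since $P^*\ge\frac12\int\min(\mu_1,\mu_2)$, letting $\gamma\to0$ gives $\limsup\ln(1/P^*)/R\le1$. ∎

When the means agree, (14) is the Gaussian rule itself. It then has the optimal exponent under the hypotheses of Theorem 3. When they differ, the reweighting in (14) matters: for $D^2=J_0$, Theorem 1 shows that $h$ attains an exponent only of order $\sqrt{J_0}$.

The hypothesis $\varepsilon J_0\to0$ cannot be dropped. With $d=0$, all $\lambda_k=1+\varepsilon\to1$ and $n\varepsilon^3\to\infty$, formula (13) gives an exponent of order $\sqrt{n\varepsilon}=o(J_0)$.

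Lastly, $J_0\sim8(B-D^2/8)$ as $\varepsilon\to0$. So the term $J_0/32$ in (5) is asymptotically one quarter of the covariance part of the Bhattacharyya distance.

## REFERENCES

[1] L. K. Jones, "Some remarks on the Gaussian discriminant," Technical Note 1980-47, Lincoln Laboratory, 1980.

[2] K. Isii and Y. Taga, "Bound on the classification error for discriminating between multivariate populations with specified means and covariance matrices," *Ann. Statist.* 6 (1978), 132–141.

[3] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.* 36 (1965).

[4] M. T. Boedihardjo and Y. Xie, "Mixture and separation of log-concave measures," arXiv:2607.17368.

[5] B. Letwin, "The KLS constant is $O(\log^{1/4}n)$," arXiv:2607.24164.

[6] Y. Chen and B. Klartag, "Digesting the proof of the sharp thin-shell inequality," arXiv:2607.23307.

[7] P. Bizeul, B. Klartag and J. Lehec, "Presenting a proof of the Kannan–Lovász–Simonovits conjecture," arXiv:2610.05474.

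[8] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms* 30 (2007).

[9] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.* 8 (2001).

[10] M. Fathi, "Stein kernels and moment maps," *Ann. Probab.* 47 (2019); arXiv:1804.04699.

[11] B. Klartag, "Logarithmically-concave moment measures I," *Lecture Notes in Math.* 2116 (2014), 231–260.

[12] L. A. Caffarelli, "Boundary regularity of maps with convex potentials II," *Ann. of Math.* 144 (1996).

[13] D. Cordero-Erausquin, "Some applications of mass transport to Gaussian-type inequalities," *Arch. Ration. Mech. Anal.* 161 (2002).

[14] S. Brazitikos and E. Milman, "Thin-shell implies small-ball deviation via Gaussian tilts," arXiv:2608.20816.

[15] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.* 23 (2013).

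[16] Y. T. Lee and S. Vempala, "Eldan's stochastic localization and the KLS conjecture: isoperimetry, concentration and mixing," *Ann. of Math.* 199 (2024).

[17] Y. Chen, "An almost constant lower bound of the isoperimetric coefficient in the KLS conjecture," *Geom. Funct. Anal.* 31 (2021).

[18] T. Kailath, "The divergence and Bhattacharyya distance measures in signal selection," *IEEE Trans. Commun. Technol.* 15 (1967).
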